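# Tailored Reproducing Kernels for Policies That Do Not Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a reproducing kernel tailored to a closed loop computes when the policy fails to stabilize the sampled domain. We consider smooth systems in $\mathbb R^n$, kernels with native space $H^\tau$, $\tau>n/2+1$, quasi-uniform centers with fill distance $h$, and the collocation critic of least native norm. Write its squared norm as $\ell^{-(2\tau-n+d)}$, where $\ell=h^{1-1/\tau}$. If the domain is free of equilibria and traps a nonempty invariant set in its interior, then $d$ lies asymptotically between the correlation dimension of any invariant measure and the larger of $n-1$ and the Lyapunov dimension. We find $d$ exactly for hyperbolic planar cycles, for uniform solenoids, and for cycles in $\mathbb R^3$ that have a diagonal linear normal form.

We then ask whether the critic remains correct where the policy does work. In the plane it does, locally in $L^2$ and up to a constant, if the only equilibrium is an exponentially stable origin and the cycles are hyperbolic. For each $n\ge3$ we give a cubic system for which it does not. For all quadratic costs outside a proper subspace, the critic has an error of order one arbitrarily close to the origin, and the improved policy has an error of order at least $1/|x|$.

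## I. Introduction

Policy iteration (PI) designs an optimal feedback by alternating between the evaluation of a policy and its improvement. Its theory requires an admissible policy, one that drives every state of the computational domain to the origin at finite cost. In practice the first policy often comes from a linearization, and its basin of attraction is unknown. Some of the samples may then lie outside the basin.

Niu et al. [1] formulate PI in reproducing kernel Hilbert spaces (RKHSs, or native spaces). They show that the range of the policy evaluation operator is itself an RKHS, whose kernel $\mathfrak w$ is tailored to the closed loop. The Gram matrices of $\mathfrak w$ are invertible whether or not the policy is admissible, so a critic can always be computed. We ask what that critic is when the equation it discretizes has no solution.

Related work falls into two categories. The first assumes that a solution exists in the native space. It includes the bounds of [1], the error estimates of Giesl and Wendland [2], and the recent convergence theory for minimum-norm collocation in [3]. For exact PI, admissibility is maintained in [4] by restricting the domain.

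The second category treats data outside the native space. For interpolation, [5], [6] relate the behavior of the interpolants to the roughness of the target. In our problem the target is smooth and the obstruction is dynamical. The closest work is that of Argáez, Giesl and Hafstein [7], who collocate an unsolvable orbital derivative equation and locate recurrent sets from where the approximation fails. A convergence theory was later obtained by replacing equalities with inequalities [8]. To our knowledge, neither the growth rate of the norm nor the behavior inside the basin has been determined for the equality problem.

We obtain three groups of results for smooth closed loops and Sobolev kernels.

1. **The norm detects inadmissibility.** On a trapping region around an exponentially stable origin, the norm of the critic is bounded if the policy is admissible. Otherwise it grows at least like an explicit power of $1/h$ (Theorem 3).
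2. **The growth rate measures the obstruction.** For quasi-uniform centers on domains without equilibria, the rate is bounded on both sides by dimensions of the trapped set (Theorem 5). Exact rates are given in Theorems 6 and 8 and Section VI-A. For hyperbolic planar cycles the squared norm is of order $h^{-(2\tau-3+1/\tau)}$, whereas the uniform residual estimate of [2] yields only the lower bound $h^{-(2\tau-4)}$.
3. **Samples outside the basin can corrupt the critic inside it.** For planar systems with a single, exponentially stable equilibrium and hyperbolic cycles, the critic still converges locally in $L^2$ on the basin (Theorem 6). One cubic system, written in every dimension, satisfies these hypotheses for $n=2$ and violates the conclusion for all $n\ge3$ and generic quadratic costs (Theorem 7).

Several tools are borrowed. Theorem 2 is a high-order form of the Friedrichs commutator estimate, as used in [9]. Theorem 4 stops the flow when it reaches the smallest resolved scale, an idea familiar from fractal bounds on resonances [10]. The two notions of dimension come from [11] and [12].

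### A. Notation

The norm of $H^s(\mathbb R^n)$ is $\|\cdot\|_s$, and we interpolate between Sobolev norms without comment. We set $k=\lceil\tau\rceil$. The volume of a set $Z$ is $|Z|$, and $B_\varrho=B(0,\varrho)$. The function $\chi$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. For a test function $\eta$ on $\mathbb R^j$, we write $\eta_\epsilon=\epsilon^{-j}\eta(\cdot/\epsilon)$.

Positive constants $c,C$ do not depend on the centers, except through the constant $c_1$ below. The symbol $\asymp$ denotes two-sided bounds with such constants. The fill distance is always assumed sufficiently small.

## II. Problem Formulation

Consider $\dot x=f(x)+g(x)u$ in $\mathbb R^n$, $n\ge2$, with a fixed feedback $u=\mu(x)$. The data are smooth, $f(0)=0$, $\mu(0)=0$, and $Q,R\succ0$. Set
$$F=f+g\mu,\qquad r=x^{\rm T}Qx+\mu^{\rm T}R\mu,\qquad b=-r,\qquad Av=F\cdot\nabla v .$$
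The critic step of PI is $Av=b$, and the actor step returns $-\frac12R^{-1}g^{\rm T}\nabla v$. We cut off $F$ and $b$ outside a large ball and denote the flow of $F$ by $\phi_t$.

The domain $\Omega$ is the closure of a bounded Lipschitz domain. It need not be invariant or contain the origin. When $0\in\operatorname{int}\Omega$ and $DF(0)$ is Hurwitz, the *basin* $\mathcal B$ consists of the points whose forward orbits stay in $\operatorname{int}\Omega$ and tend to $0$. The value function $V_\mu=\int_0^\infty r\circ\phi_t\,dt$ is smooth on the basin of attraction of the origin, and solves $AV_\mu=b$ there [4, Th. 2.4].

Let $\mathfrak K$ be a kernel whose native space $\mathcal H$ equals $H^\tau(\mathbb R^n)$ with equivalent norms, where $\tau>n/2+1$. Sobolev–Matérn kernels are examples. The tailored kernel of [1] is
$$\mathfrak w(x,y)=F(x)^{\rm T}\,\nabla_x\nabla_y^{\rm T}\mathfrak K(x,y)\,F(y).$$
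Let $\Xi\subset\Omega$ be a set of $N$ centers, none of them an equilibrium, with fill distance $h=\sup_{x\in\Omega}\operatorname{dist}(x,\Xi)$. We assume throughout that the centers are quasi-uniform: distinct centers are at least $c_1h$ apart, for a fixed $c_1>0$.

The functionals $v\mapsto Av(\xi)$ are linearly independent, so $\mathbb W_N=[\mathfrak w(\xi,\xi')]$ is invertible. Define the *critic* and its *energy* by
$$v_N=\operatorname{argmin}\{\|v\|_{\mathcal H}:Av=b\text{ on }\Xi\},\qquad E_N=\|v_N\|_{\mathcal H}^2=(b|_\Xi)^{\rm T}\,\mathbb W_N^{-1}\,(b|_\Xi).$$
Thus $Av_N$ is the $\mathfrak w$-interpolant of $b$. Method (C1) of [1] imposes the same equations on a different trial space, so our lower bounds on the norm also hold for any of its solutions. The other results concern $v_N$ only.

Finally, define the length $\ell$ and the *apparent dimension* $d_N$ by
$$\ell=h^{1-1/\tau},\qquad E_N=\ell^{-(2\tau-n+d_N)}.\tag{1}$$
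A bump of height one and width $\ell$ has squared norm of order $\ell^{n-2\tau}$. Hence $E_N$ is the energy of about $\ell^{-d_N}$ such bumps.

## III. Characterizing the Energy of the Critic in Native Spaces

### A. Removing the Centers

Since $\ell^\tau=h^{\tau-1}$, collocation acts like a penalty at the scale $\ell$. To make this precise, let
$$\mathcal J(v)=\|v\|_\tau+\ell^{-\tau}\|Av-b\|_{L^2(\Omega)} .$$

**Theorem 1.** *For any smooth $b$, the following hold.*

1. *$\mathcal J(v_N)\le C(1+\sqrt{E_N})$.*
2. *Fix $c_0>0$. If $v\in H^\tau$ satisfies $Av=b$ at all points of $\Omega$ where $|F|<c_0$, then $\sqrt{E_N}\le C(1+\mathcal J(v))$.*

*Proof.* For any $v$, the residual $e=Av-b$ satisfies $\|e\|_{\tau-1}\le C(1+\|v\|_\tau)$. The first claim follows from the sampling inequality (A1) of Section VIII with $s=\tau-1$.

For the second, define
$$z(x)=\sum_{\xi\in\Xi}e(\xi)\,\frac{F(\xi)\cdot(x-\xi)}{|F(\xi)|^2}\,\chi\Big(\frac{5|x-\xi|}{c_1h}\Big).$$
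The summands have disjoint supports, and $A(v-z)=b$ on $\Xi$. Only centers with $|F(\xi)|\ge c_0$ contribute. Therefore $\|z\|_j\le Ch^{n/2+1-j}\|e|_\Xi\|_2$ for $j=0,k$, and hence for $j=\tau$. By (A2),
$$\|z\|_\tau\le C\big(\ell^{-\tau}\|e\|_{L^2(\Omega)}+\|e\|_{\tau-1}\big).$$
Minimality gives $\sqrt{E_N}\le C\|v-z\|_\tau$, which proves the claim. ∎

### B. Mollification Along the Flow

Choose an even $\psi\in C_c^\infty(-n^{-1/2},n^{-1/2})$ with integral one whose moments of orders $1,\dots,2k$ vanish. For $1\le j\le k$, the function $s^j\psi(s)$ is then the $k$th derivative of a test function on the same interval. Let $\Psi(z)=\prod_i\psi(z_i)$ and $S_\epsilon v=\Psi_\epsilon*v$.

For a finite signed measure $\nu$, put $M_\epsilon(\nu)=\epsilon^{-n}\big\|\,|\nu|(B(\cdot,\epsilon))\big\|_0$. Fubini's theorem gives
$$M_\epsilon(\nu)^2\le C\epsilon^{-n}\,(|\nu|\otimes|\nu|)\{|x-x'|\le2\epsilon\}.\tag{2}$$
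If the $\epsilon$-neighborhood of $\operatorname{supp}\nu$ lies in a set $Z$, the Cauchy–Schwarz inequality gives
$$\Big|\int S_\epsilon e\,d\nu\Big|\le C\|e\|_{L^2(Z)}M_\epsilon(\nu).\tag{3}$$
The next estimate gains $\epsilon^\tau$, although $Av$ has only $\tau-1$ derivatives.

**Theorem 2.** *For $0<\epsilon\le1$ and $v\in H^\tau$,*
$$\Big|\int(S_\epsilon Av-AS_\epsilon v)\,d\nu\Big|+\Big|\int\epsilon\,\partial_\epsilon S_\epsilon v\,d\nu\Big|\le C\epsilon^\tau\|v\|_\tau M_\epsilon(\nu).$$

*Proof.* Suppose $\eta$ is a $k$th-order derivative of a test function on $B_1$, and $a$ is bounded. Then
$$\|\eta_\epsilon*(a\nu)\|_{-s}\le C\epsilon^sM_\epsilon(\nu)\tag{4}$$
for $s=0$ and $s=k$, and hence for $0\le s\le k$. We have
$$(S_\epsilon Av-AS_\epsilon v)(x)=\int\Psi_\epsilon(y-x)\,\big(F(y)-F(x)\big)\cdot\nabla v(y)\,dy .$$
Expand $F$ about $x$. A Taylor term of order $1\le|\alpha|<k$ produces $\epsilon^{|\alpha|}$ times the kernel $(z^\alpha\Psi)_\epsilon$, with the weight $a=\partial^\alpha F/\alpha!$. The function $z^\alpha\Psi$ is a $k$th-order derivative, so (4) with $s=\tau-1$ bounds this contribution as required. The Taylor remainder contributes at most $C\epsilon^kM_\epsilon(\nu)\|\nabla v\|_0$.

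For the second term, $\epsilon\partial_\epsilon\Psi_\epsilon=-\sum_i(\partial_i(z_i\Psi))_\epsilon$, and (4) applies with $s=\tau$. ∎

## IV. Growth Bounds for the Critic

### A. Lower Bounds from Invariant Measures

The correlation integral and the lower correlation dimension [11] of a probability measure $\nu$ are
$$C_\nu(\epsilon)=(\nu\otimes\nu)\{|x-x'|\le2\epsilon\},\qquad D_2(\nu)=\liminf_{\epsilon\to0}\frac{\log C_\nu(\epsilon)}{\log\epsilon}.$$

**Theorem 3.**

1. *Let $\nu\ne\delta_0$ be an invariant probability measure supported in $\operatorname{int}\Omega$. Then $E_N\ge c\,\ell^{n-2\tau}/C_\nu(\ell)$. If its support contains no equilibrium, then $E_N\ge c\,\ell^{n-1-2\tau}$.*
2. *Suppose $0\in\operatorname{int}\Omega$, $DF(0)$ is Hurwitz, and $\phi_t(\Omega)\subset\operatorname{int}\Omega$ for $t>0$. If every orbit from $\Omega$ tends to $0$, then $E_N\le C$. Otherwise $E_N\ge c\,\ell^{n-2\tau}$, and $E_N\ge c\,\ell^{n-1-2\tau}$ if $\Omega$ contains no other equilibrium.*

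*Proof.* Invariance gives $\int AS_\ell v_N\,d\nu=0$. Therefore
$$\int S_\ell b\,d\nu=\int(S_\ell Av_N-AS_\ell v_N)\,d\nu-\int S_\ell(Av_N-b)\,d\nu .$$
The left side tends to $-\int r\,d\nu\neq0$. By Theorem 2 and (3), the right side is at most $C\ell^\tau M_\ell(\nu)\mathcal J(v_N)$ in modulus. Theorem 1 and (2) now give
$$1+\sqrt{E_N}\ge c\,\ell^{n/2-\tau}C_\nu(\ell)^{-1/2}.$$
The right side tends to infinity, so the first bound follows.

If $F\ne0$ on $\operatorname{supp}\nu$, an orbit segment in the support of fixed short duration spends time at most $C\epsilon$ in any ball of radius $2\epsilon$. Invariance then gives $C_\nu(\epsilon)\le C\epsilon$.

In the second part, if all orbits tend to $0$, a cutoff of $V_\mu$ satisfies every collocation equation. Otherwise some $\omega$-limit set lies in $\operatorname{int}\Omega\setminus\{0\}$. It carries an invariant probability measure, and the first part applies. ∎

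No upper bound in terms of $h$ can hold if $\Omega$ contains a second equilibrium. Indeed, $E_N\ge b(\xi)^2/\mathfrak w(\xi,\xi)$, which diverges as a center $\xi$ approaches that point.

### B. Upper Bounds from Truncated Horizons

Let $a$ be smooth and nowhere zero, and let $\varphi_t$ be the flow of $aF$. A negative $a$ reverses time. For a set $O$, write $O_t=\{x:\varphi_{[0,t]}(x)\subset O\}$. We say that a compact invariant set has *escape exponent* $\kappa$ for $\varphi$ if it has a neighborhood $O$ such that, for all $t\ge0$,
$$\|D\varphi_t(x)\|\le Ce^t\quad(x\in O_t),\qquad |O_t|\le Ce^{-\kappa t}.\tag{5}$$

**Theorem 4.** *Let $U$ be a compact neighborhood of $\Omega$, and let $\beta\in C_c^\infty(\operatorname{int}U)$. Let $\Gamma\subset U$ be a compact set containing every orbit segment of $\varphi$ that lies in $U$ and ends in $\operatorname{supp}\beta$. Suppose the maximal invariant subset of $\Gamma$ has escape exponent $\kappa\in[0,2\tau)$. Then there is a smooth $v$ with $Av=\beta$ on $\Omega\setminus\Gamma$ and*
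$$\|v\|_\tau+\ell^{-\tau}\|Av-\beta\|_{L^2(\Omega)}\le C\ell^{\kappa/2-\tau}.$$

*Proof.* By compactness, an orbit segment in $\Gamma$ lies in $O$ except for a bounded time at each end. Thus (5) holds with $\Gamma_t$ in place of $O_t$.

For $x\in\Gamma_t$, $s\le t$ and $|\alpha|\ge1$, we claim that $|\partial^\alpha\varphi_s(x)|\le C_\alpha e^{|\alpha|s}$. For $|\alpha|\ge2$, differentiating the differential equation and using induction gives
$$\partial^\alpha\varphi_s(x)=\int_0^sD\varphi_{s-s'}(\varphi_{s'}x)\,O(e^{|\alpha|s'})\,ds',$$
and the claim follows from (5).

Choose a smooth $\Theta\ge0$ that vanishes on $\Omega$ and is large near $\partial U$. Since the speed is bounded, we can arrange that its time integral is at least $2$ along every segment that ends in $\operatorname{supp}\beta$ and is not contained in $U$. Define
$$p_t(x)=(a\beta)(\varphi_tx)\;\chi\Big(\int_0^t\Theta(\varphi_sx)\,ds\Big).$$
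This function is supported in $\Gamma_t$. The chain rule gives $\|p_t\|_j\le Ce^{(j-\kappa/2)t}$ for $j=0,k$, and hence for $j=\tau$.

Because $\Theta=0$ on $\Omega$, we have $aAp_t=\partial_tp_t$ there. Let $T=\log(1/\ell)$ and $v=-\int_0^Tp_t\,dt$. Then $Av-\beta=-p_T/a$ on $\Omega$, and the bounds on $p_t$ complete the proof. ∎

### C. Bounds in Terms of Dimensions

Let $\Lambda$ be the *trapped set*, the union of the complete orbits contained in $\Omega$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $D\phi_t(x)$. The Lyapunov dimension $d_L$ of $\Lambda$ [12] is the infimum of the numbers $j+s$, with $j\in\{0,\dots,n-1\}$ and $0<s\le1$, such that
$$\sup_{x\in\Lambda}\sigma_1\cdots\sigma_j\,\sigma_{j+1}^s<1\quad\text{for some }t>0 .$$
We set $d_L=n$ if there is no such number.

**Theorem 5.** *Suppose $F\ne0$ on $\Omega$ and $\emptyset\ne\Lambda\subset\operatorname{int}\Omega$. For every invariant probability measure $\nu$ on $\Lambda$,*
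$$\max\{1,D_2(\nu)\}\le\liminf_{h\to0}d_N\le\limsup_{h\to0}d_N\le\max\{n-1,d_L\}.$$
*Moreover, if $\Lambda$ has escape exponent $\kappa\in[0,2\tau)$ for some $a$, then $E_N\le C\ell^{\kappa-2\tau}$.*

*Proof.* The lower bound is Theorem 3. A sufficiently small compact neighborhood $U$ of $\Omega$ also has maximal invariant set $\Lambda$. Theorem 4, with $\Gamma=U$ and $\beta$ a cutoff of $b$, and Theorem 1 then give the last assertion.

Taking $v=0$ in Theorem 1 gives $\limsup d_N\le n$. It remains to show that $\kappa$ is an escape exponent whenever $\max\{n-1,d_L\}<n-\kappa<n$.

For such $\kappa$ there is a $t_1>0$ with $\det D\phi_{t_1}\,\sigma_n^{-\kappa}<1$ on $\Lambda$. Consequently,
$$1<\|D\phi_{-t_1}\|^\kappa<\det D\phi_{-t_1}$$
on the closure of a neighborhood $O$ of $\Lambda$. Let $\lambda$ be a smooth positive function equal to $(\kappa t_1)^{-1}\log\det D\phi_{-t_1}$ on $O$. For a backward segment of duration $t$ in $O$, put $t'=\int_0^t\lambda\circ\phi_{-s}\,ds$. Liouville's formula and the chain rule give
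$$\det D\phi_{-t}\asymp e^{\kappa t'},\qquad\|D\phi_{-t}\|\le Ce^{t'}.$$

Take $a=-1/\lambda$, so that $\varphi_{t'}(x)=\phi_{-t}(x)$ with $t=t(t',x)$. Differentiating the definition of $t'$ gives $|\nabla_xt|\le C\int_0^t\|D\phi_{-s}\|\,ds\le Ce^{t'}$. Hence $\|D\varphi_{t'}\|\le Ce^{t'}$. Also,
$$\det D\varphi_{t'}(x)=\frac{\lambda(x)}{\lambda(\varphi_{t'}x)}\det D\phi_{-t}(x)\ge ce^{\kappa t'}.$$
Since $\varphi_{t'}(O_{t'})\subset O$, the volume bound in (5) follows. ∎

Under these hypotheses, Theorem 1 also gives $\|Av_N-b\|_{L^2(\Omega)}^2\le C\ell^{n-d_N}$. If $d_L<n$, the mean-square Bellman residual therefore tends to zero, although the trapped states have infinite cost. The set where the residual exceeds a fixed tolerance, which is the diagnostic used in [7], has volume $O(\ell^{n-d_N})$.

## V. Error Bounds Inside the Basin of Attraction

### A. A Study of the Case $n=2$

**Theorem 6.** *Let $n=2$ and $0\in\operatorname{int}\Omega$, with $DF(0)$ Hurwitz. Suppose a compact neighborhood $U$ of $\Omega$ contains no other equilibrium. Suppose also that $U$ contains a finite, nonzero number of periodic orbits, all hyperbolic and lying in $\operatorname{int}\Omega$. Then*
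$$E_N\asymp\ell^{1-2\tau}=h^{-(2\tau-3+1/\tau)},$$
*and for each compact $K\subset\mathcal B$ there is a $\gamma>0$ such that*
$$\|v_N-v_N(0)-V_\mu\|_{L^2(K)}\le Ch^\gamma .$$

*Proof. Step 1: the energy.* The lower bound is Theorem 3. For the upper bound, write $b=Au_0+\beta_++\beta_-$ on $\Omega$, with $\beta_\pm\in C_c^\infty(\operatorname{int}U)$, as follows:

- $u_0$ is a cutoff of $V_\mu$ near the origin.
- $\beta_-$ is supported in a union $\Gamma_-$ of thin, closed, forward invariant collars of the attracting cycles.
- $\beta_+$ vanishes on an open forward invariant neighborhood $O'$ of the origin and the attracting cycles.

Put $\Gamma_+=U\setminus O'$. By the Poincaré–Bendixson theorem, the maximal invariant subset of $\Gamma_+$ is the union of the repelling cycles. That of $\Gamma_-$ is the union of the attracting cycles.

Near each cycle there are smooth coordinates in which $\dot\theta$ is constant and $\dot y=\lambda y$ (Section VIII-B). The choice $a=1/\lambda$ gives (5) with $\kappa=1$. Apply Theorem 4 to $\beta_+$ with $a>0$ and to $\beta_-$ with $a<0$, and add the results to $u_0$. The residual of the sum vanishes near the origin, so Theorem 1 gives $E_N\le C\ell^{1-2\tau}$. In particular,
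$$\ell^\tau(1+\|v_N\|_\tau)\le C\ell^{1/2}.\tag{6}$$

*Step 2: the residual near the origin.* Let $e=Av_N-b$. We claim that
$$\|e\|_{L^2(\Omega\cap B_\varrho)}\le C\varrho\,\ell^{1/2}\qquad(\varrho\ge h).\tag{7}$$
For $\varrho$ bounded below, this follows from Theorem 1 and (6). It therefore suffices to treat $B_\varrho\subset\Omega$ with $\varrho\ge C_0h$, for a large constant $C_0$.

Split $v_N=w_0+w_1$ with $w_0=S_hv_N$. On $B_\varrho$ we have $|F|\le C\varrho$. By (A3),
$$h^k|Aw_0-b|_{H^k(B_\varrho)}\le Ch^k\big(\varrho\|w_0\|_{k+1}+\|w_0\|_k+1\big)\le C\varrho h^{\tau-1}(1+\|v_N\|_\tau).$$
By (A2) and (A3) applied to $\nabla w_1$,
$$\|Aw_1\|_{L^2(B_\varrho)}+h\,\|Aw_1|_{\Xi\cap B_\varrho}\|_2\le C\varrho h^{\tau-1}\|v_N\|_\tau .$$
Since $Aw_0-b=-Aw_1$ on $\Xi$, inequality (A1) on $B_\varrho$ with $s=k$, together with (6), proves (7).

*Step 3: transport to the origin.* Define
$$\varrho(t)=h+\|e^{tDF(0)}\|,\qquad\epsilon(t)=\ell\,\varrho(t)^{1/\tau}.$$
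Then $h\le\epsilon\le\varrho$, $\epsilon\le C\ell$, and $|\dot\epsilon|\le C\epsilon$ almost everywhere.

By Hartman's theorem (Section VIII-B), the flow on the forward orbit of $K$ is bi-Lipschitz conjugate to $e^{tDF(0)}$. Hence $\phi_t(K)\subset B_{C\varrho}$. For any $y$, we also have
$$|\{x\in K:|\phi_tx-y|\le2\epsilon\}|\le C\min\{\epsilon^2e^{Ct},\ \epsilon/\varrho\}.$$
The first bound comes from the Jacobian. For the second, the conjugated set lies in a strip of width $C\epsilon/\|e^{tDF(0)}\|$. If $\|e^{tDF(0)}\|<h$, the second bound is trivial, because then $\epsilon/\varrho\ge1/2$.

Let $\|u\|_{L^2(K)}=1$, and let $\nu_t$ be the image of $u\,dx$ under $\phi_t$. By (2) and the inequality $2|u(x)u(x')|\le u(x)^2+u(x')^2$,
$$M_\epsilon(\nu_t)^2\le C\min\{e^{Ct},(\epsilon\varrho)^{-1}\}.$$

Set $m(t)=\int S_{\epsilon(t)}v_N\,d\nu_t$. Then
$$m'=\int AS_\epsilon v_N\,d\nu_t+\frac{\dot\epsilon}{\epsilon}\int\epsilon\,\partial_\epsilon S_\epsilon v_N\,d\nu_t .$$
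By (6), $\epsilon^\tau\|v_N\|_\tau\le C\varrho\ell^{1/2}$. Theorem 2, (3), (7), and $S_\epsilon b=b+O(\ell)$ therefore give
$$\Big|m'-\int b\,d\nu_t\Big|\le C\ell+C\varrho\ell^{1/2}M_\epsilon(\nu_t)\le C\ell+C\min\{\ell^{1/2}e^{Ct},\ \varrho^{(1-1/\tau)/2}\}.$$

Choose $T=C_1\log(1/h)$ so that $\|e^{TDF(0)}\|\le h^\tau$. Use the first term of the minimum up to a small multiple of $\log(1/h)$, and the second afterwards. Since $\varrho\le h+Ce^{-ct}$, the integral of the right side over $[0,T]$ is $O(h^\gamma)$ for some $\gamma>0$.

Finally, (A3), (6), $\epsilon(T)\le2h$, and $\|\nabla v_N\|_\infty\le C\|v_N\|_\tau$ give
$$m(0)=\int_Kv_Nu\,dx+O(\ell^{1/2}),\qquad m(T)=v_N(0)\int_Ku\,dx+O(\ell^{1/2}).$$
Also $\int_0^T\!\int b\,d\nu_t\,dt=-\int_KV_\mu u\,dx+O(h)$. Taking the supremum over $u$ proves the error bound. ∎

### B. A Study of the Case $n\ge3$

Let $J$ be block diagonal, with $\lfloor n/2\rfloor$ blocks $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ followed by a zero if $n$ is odd. Consider
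$$\dot x=(|x|^2-1)x+Jx+u,\qquad\mu=0,\qquad\Omega=\overline{B_2}.\tag{8}$$
The origin is exponentially stable, and its basin is the open unit ball. For even $n$ there is no other equilibrium, and for odd $n$ there are two on the unit sphere. When $n=2$, Theorem 6 applies.

In higher dimensions a competition arises. A singularity along the boundary of the basin costs energy of order $\ell^{1-2\tau}$, whereas one at the origin costs $h^{n-2\tau}$. The second is cheaper exactly when $n\ge3$. The critic can then remove part of the boundary singularity by adding a first integral that is discontinuous at the origin.

**Theorem 7.** *Consider (8) with $n\ge3$. Fix the kernel and a quasi-uniform sequence of center sets with $h\to0$. There is a proper linear subspace $\mathcal Q$ of the symmetric matrices with the following property. For each $Q\succ0$ outside $\mathcal Q$, there are $c>0$ and arbitrarily small $\varrho$ such that, on $Z=\{\varrho\le|x|\le2\varrho\}$,*
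$$\limsup_{h\to0}\ \inf_{a\in\mathbb R}\frac1{|Z|}\int_Z|v_N-a-V_\mu|\,dx\ge c,\qquad\limsup_{h\to0}\frac1{|Z|}\int_Z|\nabla v_N-\nabla V_\mu|\,dx\ge\frac c\varrho .$$
*If the kernel is radial and the centers are invariant under a quarter turn of the $(x_1,x_2)$-plane, this holds for $Q=\operatorname{diag}(1+t,1-t,1,\dots,1)$ whenever $0<|t|<1$.*

*Proof.* Both $v_N$ and $V_\mu$ depend linearly on $Q$, so they are defined for all symmetric $Q$. In Steps 1–3 we take $Q_1=\operatorname{diag}(1,-1,0,\dots,0)$.

*Step 1: two solutions.* Let $s=|x|^2$ and $Y=(x_1+ix_2)^2/s$. Then $As=2s(s-1)$, $AY=2iY$, and $b=-\operatorname{Re}(sY)$. Hence $\operatorname{Re}(p(s)Y)$ solves $Av=b$ whenever
$$2s(s-1)p'+2ip=-s.\tag{9}$$
One solution is $p_0=\sum_{j\ge1}a_js^j$, with
$$a_1=\frac1{2-2i},\qquad a_j=\frac{j-1}{j-i}\,a_{j-1}.$$
Its radius of convergence is exactly one, and $V_\mu=\operatorname{Re}(p_0Y)$.

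A power series in $s-1$ gives a second solution $p_1$, analytic at $s=1$, because the coefficients $2j+2i$ in its recurrence never vanish. This solution continues along $(0,\infty)$. On $(0,1)$,
$$p_0-p_1=\gamma_0\Big(\frac s{1-s}\Big)^i$$
for some constant $\gamma_0$. The only singular point of (9) on the unit circle is $s=1$. If $\gamma_0$ were zero, $p_0$ would have radius of convergence greater than one. Thus $\gamma_0\ne0$.

The function $v_*=\operatorname{Re}(p_1Y)$ is smooth and solves $Av_*=b$ away from the origin. In the punctured unit ball,
$$v_*=V_\mu-w,\qquad w=\operatorname{Re}\Big[\gamma_0\Big(\frac s{1-s}\Big)^iY\Big].$$
Here $Aw=0$, and $|\partial^\alpha w|\le C_\alpha|x|^{-|\alpha|}$ for $|x|\le1/2$.

*Step 2: the energy.* At most one center satisfies $|x|<c_1h/2$. For either $\delta=c_1h/5$ or $\delta=c_1h/20$, the shell $\delta\le|x|\le2\delta$ therefore contains no center.

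The function $v_*+\chi(|x|/\delta)w$ equals $V_\mu$ near the origin, is smooth, and satisfies all the collocation equations. After a cutoff outside $\Omega$, its $H^j$ norm is $O(h^{n/2-j})$ for $j=\lfloor\tau\rfloor$ and $j=k$, since both exceed $n/2$. Hence $E_N\le Ch^{n-2\tau}$. With $\sigma=h^{n/2-1}$, Theorem 1 gives
$$\|Av_N-b\|_{L^2(\Omega)}\le C\sigma,\qquad\|v_N\|_\tau\le C\ell^{-\tau}\sigma.\tag{10}$$

*Step 3: the critic follows $v_*$.* Use the radial coordinate $y=(1-s)/s$, and define
$$P(y)=\int_{S^{n-1}}(v_N-v_*)(\sqrt s\,\omega)\,\overline{Y(\omega)}\,d\omega .$$
Work on a fixed interval $-1/2\le y\le y_0$, with $y_0>0$ arbitrary. Integration by parts on the sphere and (10) give
$$\|2yP'+2iP\|_{L^2}\le C\sigma,\qquad\|P\|_{H^\tau}\le C\ell^{-\tau}\sigma .$$
Since $(y^iP)'=y^i(2yP'+2iP)/(2y)$ for $y>0$, the Cauchy–Schwarz inequality shows that
$$P(y)=y^{-i}y_1^iP(y_1)+O(\sigma\ell^{-1/2})\qquad(\ell\le y,\,y_1\le y_0).$$

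The function $y^{-i}$ is not a polynomial. We can therefore choose a $k$th derivative $\eta$ of a test function on $(1,2)$ with $\int\eta(y)y^{-i}dy=1$. Then $\|\eta_\ell\|_{-\tau}\le C\ell^{\tau-1/2}$, so $|\int\eta_\ell P\,dy|\le C\sigma\ell^{-1/2}$. Inserting the formula for $P$ yields
$$|P(y_1)|\le C\sigma\ell^{-1/2}=C\,h^{\frac{n-3}2+\frac1{2\tau}}\longrightarrow0,\tag{11}$$
uniformly for $y_1$ in compact subsets of $(0,\infty)$.

*Step 4: general costs.* Define
$$L_N(Q;\varrho)=\int_{S^{n-1}}(v_N-V_\mu)(\varrho\omega)\,\overline Y\,d\omega .$$
By (11) and $\int Y^2d\omega=0$,
$$|L_N(Q_1;\varrho)|\to c_*=\tfrac12|\gamma_0|\int|Y|^2d\omega>0,$$
locally uniformly for $0<\varrho<1$. The quantity
$$\Delta(Q)=\limsup_{\varrho\to0}\ \limsup_{h\to0}\ \frac1\varrho\int_\varrho^{2\varrho}|L_N(Q;\varrho')|\,d\varrho'$$
is a seminorm with values in $[0,\infty]$, and $\Delta(Q_1)=c_*$. Its zero set $\mathcal Q$ is therefore a proper subspace.

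Since $|Y|\le1$ and $\int Y\,d\omega=0$, the condition $\Delta(Q)>0$ implies the first inequality of the theorem. The second follows from the Poincaré inequality on $Z$.

In the symmetric case, $v_N-V_\mu$ is invariant under the quarter turn when $Q=I$, while $Y$ changes sign. Hence $L_N(I;\varrho)=0$ and $\Delta(I+tQ_1)=|t|c_*$. ∎

In (8) we have $g=I$, so the second inequality bounds the error of the improved policy from below. The exact improved policy is only $O(\varrho)$ on $Z$.

The failure is caused by the additional samples. If $\Omega$ is replaced by $\overline{B_{1/2}}$, the energy is bounded. Every weak limit of the critics then solves $Av=b$, so $v_N-v_N(0)\to V_\mu$ in $C^1(\Omega)$ by compact embedding.

## VI. Analytical Examples

### A. A Fractal Attractor

Let $n=4$, and assume the hypotheses of Theorem 5. Suppose that, near $\Lambda$ and up to smooth changes of coordinates and time, the flow is the suspension of the Smale–Williams map
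$$(\theta,z)\mapsto\big(2\theta,\ \lambda e^{im\theta}z+\tfrac12e^{i\theta}\big),\qquad|z|\le1,\quad0<\lambda<\tfrac12,\quad m\in\mathbb Z .$$
The attractor has dimension $d=2+\log2/\log(1/\lambda)$.

The $j$th inverse iterate has derivative $O(\lambda^{-j})$, and its domain has volume of order $(2\lambda^2)^j$. The reversed flow thus has escape exponent $4-d$.

In each fiber, the $j$th image consists of $2^j$ disjoint discs of radius $\lambda^j$. The natural invariant measure is uniform in $\theta$ and in time and gives these discs equal mass, so $C_\nu(\epsilon)\le C\epsilon^d$. Theorems 3 and 5 give
$$E_N\asymp\ell^{-(2\tau-4+d)} .$$
Here the tailored Gram matrix recovers the fractal dimension exactly.

### B. Periodic Orbits in Three Dimensions

The apparent dimension can also exceed the dimension of the trapped set.

**Theorem 8.** *Let $n=3$ and $0\notin\Omega$. Suppose that, in smooth coordinates on a neighborhood of $\Omega$, we have $\Omega=S^1\times[-1,1]^2$ and*
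$$F/r=\omega_0\partial_\theta+\lambda L,\qquad L=-\rho y_1\partial_1-y_2\partial_2,$$
*with constants $\omega_0,\lambda\ne0$ and $0<|\rho|\le1$. Then*
$$\lim_{h\to0}d_N=\max\Big\{1,\ 2-(1+\rho)\Big(1-\frac1{2\tau}\Big)\Big\}.$$

*Proof.* Averaging over $\theta$ and rescaling $v$ reduces the minimization of $\mathcal J$, up to constants, to the same problem for $Lv=1$ on $[-1,1]^2$. Put
$$\alpha=\min\{1,(1+\rho)(1-\tfrac1{2\tau})\},\qquad\delta=\ell^{\alpha-\rho},\qquad T=\log(1/\ell),$$
and let $X_t=\delta e^{-\rho t}$ and $Y_t=e^{-t}$. These widths are at most one on $[0,T]$, and $X_T=\ell^\alpha$, $Y_T=\ell$.

Write $\mathcal E=\ell^{1+\alpha-2\tau}$. Then $\delta^{1-2\tau}\le\mathcal E$, with equality if $\alpha<1$. By Theorem 1 and (1), it suffices to show that $\inf\mathcal J^2$ equals $\mathcal E$ up to powers of $T$.

For the upper bound, let $p_t=\chi(y_1/X_t)\chi(y_2/Y_t)$ and
$$v=-\int_0^{y_1}\frac{1-\chi(s/\delta)}{\rho s}\,ds+\int_0^Tp_t\,dt .$$
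Since $Lp_t=-\partial_tp_t$, we have $Lv=1-p_T$ on the square, and $\ell^{-2\tau}\|p_T\|_0^2\le C\mathcal E$. After a fixed cutoff, the first term of $v$ has squared $H^\tau$ norm $O(\delta^{1-2\tau})$. Moreover,
$$\|p_t\|_\tau^2\le CX_tY_t\big(X_t^{-2\tau}+Y_t^{-2\tau}\big).$$
The right side is convex in $t$ and is $O(\mathcal E)$ at both endpoints. Hence $\mathcal J(v)^2\le CT^2\mathcal E$.

If $\alpha=1$, the lower bound is Theorem 3. Suppose $\alpha<1$. Take any $v$, and set $e=Lv-1$ and $\eta=(s\psi)'$. Testing with $\psi_\delta\otimes\psi$ and integrating by parts gives
$$1+\langle e,\psi_\delta\otimes\psi\rangle=\rho\,\langle v,\eta_\delta\otimes\psi\rangle+m(0),\qquad m(t)=\langle v,\psi_{X_t}\otimes\eta_{Y_t}\rangle .$$
The test function in $m(t)$ is transported by $L$ and has integral zero. Therefore $m'(t)=\langle e,\psi_{X_t}\otimes\eta_{Y_t}\rangle$.

Since $X_tY_t\ge\ell^{1+\alpha}$, both $|m'(t)|$ and $|\langle e,\psi_\delta\otimes\psi\rangle|$ are at most $C\mathcal E^{-1/2}\mathcal J(v)$. Since $\eta$ is a $k$th derivative,
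$$|m(T)|\le C\ell^{\tau-(1+\alpha)/2}\|v\|_\tau,\qquad|\langle v,\eta_\delta\otimes\psi\rangle|\le C\delta^{\tau-1/2}\|v\|_\tau .$$
Both right sides equal $C\mathcal E^{-1/2}\|v\|_\tau$. We conclude that $1\le CT\,\mathcal E^{-1/2}\mathcal J(v)$. ∎

The number $\rho$ is the ratio of the two transverse Floquet exponents. A node with $\rho\ge1/(2\tau-1)$ has apparent dimension one, and a saddle with $\rho=-1$ has apparent dimension two. Both bounds of Theorem 5 are thus attained in this family, as is every value between them.

## VII. Conclusion

This paper studied the minimum-norm critic of a Sobolev kernel for policies that are not admissible on the sampled domain. On a trapping region around an exponentially stable origin, the energy detects the failure. On domains without equilibria, its growth rate is governed by the trapped set viewed at the scale $h^{1-1/\tau}$.

The critic can also be wrong where the policy works. This is excluded, in the $L^2$ sense, for the planar systems of Theorem 6, but it occurs for a cubic system in every higher dimension.

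Several questions remain open. We have not determined the apparent dimension of a general strange attractor. In the plane we proved convergence of the critic but not of its gradient. Gaussian kernels are not covered by our arguments.

## VIII. Appendices

### A. Sampling and Smoothing Inequalities

Let $s>n/2$, and let $D$ be a bounded Lipschitz domain. If $\Xi$ has sufficiently small fill distance $h$ in $D$, then [13, Th. 4.1]
$$\|u\|_{L^2(D)}\le C\big(h^s|u|_{H^s(D)}+h^{n/2}\|u|_\Xi\|_2\big).\tag{A1}$$
By scaling, the constant is uniform over balls of radius at least $C_0h$.

For quasi-uniform centers in $\Omega$,
$$h^{n/2}\|u|_\Xi\|_2\le C\big(\|u\|_{L^2(\Omega)}+h^s\|u\|_s\big).\tag{A2}$$
To see this, attach disjoint cones of size $ch$ in $\Omega$ to the centers, apply the scaled Sobolev embedding on each cone, and sum the squares.

Since $\widehat\Psi$ decays rapidly and $|\widehat\Psi(\omega)-1|\le C\min\{1,|\omega|^k\}$, we have, for $0\le s\le\tau\le s'$ and $\epsilon\le1$,
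$$\|v-S_\epsilon v\|_s\le C\epsilon^{\tau-s}\|v\|_\tau,\qquad\|S_\epsilon v\|_{s'}\le C\epsilon^{\tau-s'}\|v\|_\tau,\qquad\|v-S_\epsilon v\|_\infty\le C\epsilon^{\tau-n/2}\|v\|_\tau.\tag{A3}$$

### B. Elements of Linearization Theory

A $C^2$ flow is $C^1$ conjugate to its linearization near an equilibrium with Hurwitz Jacobian [14]. The conjugacy extends along the flow to the basin.

The return map of a smooth hyperbolic planar cycle is smoothly conjugate to a linear map [15]. The difference between the return time and the period vanishes on the cycle, so a geometrically convergent series gives a smooth section with constant return time. These two facts provide the coordinates used in Theorem 6.
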